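\documentclass[journal,10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Singleton Bounds for Lattice Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The lattice Singleton bound of Pai and Rajan states that a scheme of minimum distance $d$ has at most $N$ elements, where $N$ is the size of a punctured lattice. In this paper, we determine how far this bound can be lowered, as a function of $N$ and $d$, in three classes of finite lattices. Suppose that $t=\lfloor (d-1)/2\rfloor$ dimensions are punctured. In geometric modular lattices, $N$ can be replaced by $N/2^t$ for odd $d$ and by $N/2^t-2$ for even $d$. In arbitrary modular lattices, for schemes with at least three elements, the corresponding bounds are $N-t$ and $N-t-2$. For every $d$, these bounds are attained in suitable lattices by schemes of every size at least four. In distributive lattices, where $d-1$ dimensions are punctured, we obtain the bound $2+2(N-2)/(\lceil d/2\rceil+1)$ and attain it for every $d$ and every even size.
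\end{abstract}

\begin{IEEEkeywords}
Lattice schemes, modular lattices, distributive lattices, subspace codes, anticodes, Singleton bound.
\end{IEEEkeywords}

\section{Introduction}

In \cite{KK}, errors in random network coding are corrected by codes whose words are subspaces, and a Singleton bound is proved for codes of constant dimension. Subspace codes and binary codes are both subsets of modular lattices, with a distance defined by the height function \cite{Braun,KS}. A Singleton bound for constant height codes in finite modular lattices appears in \cite{KS}.

Pai and Rajan \cite{PR} allow arbitrary heights and call the resulting codes \emph{lattice schemes}. They puncture a scheme $C$ by taking meets with an element $w$. If $w$ is high enough, no two codewords collide, and therefore
\begin{equation}\label{eq_lsb}
|C|\le N(w):=|[O,w]|.
\end{equation}
This is the Lattice Singleton Bound (LSB). For minimum distance $d$, one may puncture $t=\lfloor (d-1)/2\rfloor$ dimensions in a modular lattice and $d-1$ dimensions in a distributive lattice. The bound is stated in \cite{PR} for geometric lattices. That paper leaves open whether the LSB can be attained, and it proposes the study of non-geometric lattices, such as the lattice of Ferrers diagrams.

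Much more is known for a single projective space. The Singleton bound of \cite{KK} is improved by the anticode bound \cite{EV}. Bounds for codes of mixed dimension follow by adding the contributions of the dimensions \cite[Th.~2.5]{HKK}, and finer methods are surveyed in \cite{Kurz}. For powers of one projective space, a Singleton bound that deletes whole factors is given in \cite[Sec.~VI-B]{NU}. Our question is different: what is the best bound in terms of $N(w)$ and $d$ that holds throughout a class of lattices? As far as we know, it has not been answered for any of the classes below. We do not claim to improve the best bounds for a single projective space.

The results of this paper, in which all lattices are finite, are the following.
\begin{enumerate}
\item In modular lattices, the LSB can be improved only by an additive constant depending on $d$. We prove $|C|\le N(w)-t$ for odd $d$, and $|C|\le N(w)-t-2$ for even $d$ when $|C|\ge3$. We construct schemes with equality for every $d$ and every size at least three.
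\item In geometric modular lattices, the LSB can be improved by exactly the factor $2^t$. We prove $|C|\le N(w)/2^t$ for odd $d$ and $|C|\le N(w)/2^t-2$ for even $d$. We construct schemes with equality for every $d$ and every size at least four. For odd $d$ and $|C|\ge3$, we also characterize equality.
\item In distributive lattices, with $d-1$ dimensions punctured, we prove
\[
|C|\le 2+\frac{2(N(w)-2)}{\lceil d/2\rceil+1}.
\]
For every $d$ and every even size, equality occurs in an interval of the lattice of Ferrers diagrams.
\item Consequently, the modular form of the LSB is attained only when the scheme is the whole lattice. The distributive form can be attained only when $d\le2$ or $|C|=2$.
\end{enumerate}

Section \ref{sec_lat} collects the facts about lattices that we use. Section \ref{sec_sch} recalls lattice schemes and constructs the extremal examples. The matching upper bounds are proved in Section \ref{sec_main}.

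{\it Notations:} The least and greatest elements of a lattice are $O$ and $I$, and $[a,b]=\{x:a\le x\le b\}$. The lattice of subsets of $Y$ is $\mathit{Pow}(Y)$, and $\triangle$ is the symmetric difference. For $m\ge2$, $M_m$ is the lattice of height two with $m$ atoms. Given an integer $q\ge2$, not necessarily a prime power, we write
\[
[i]=q^i-1,\qquad {n\brack k}=\prod_{i=1}^{k}\frac{[n-k+i]}{[i]},\qquad G_n=\sum_{k=0}^n{n\brack k}.
\]

\section{Background on Lattices}
\label{sec_lat}

The material in this section is standard, and our reference is \cite{Birkhoff}. The height function $h$ of a modular lattice satisfies $h(a)+h(b)=h(a\vee b)+h(a\wedge b)$, and
\[
d_h(a,b)=h(a\vee b)-h(a\wedge b)=h(a)+h(b)-2h(a\wedge b)
\]
is a metric. We put $n=h(I)$ and call $n-h(w)$ the \emph{coheight} of $w$. An interval of length $l$ has diameter $l$. In a direct product, heights and distances add over the factors.

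A modular lattice is \emph{geometric} if each of its elements is a join of atoms.

\begin{theorem}[{\cite[Ch.~IV]{Birkhoff}}]\label{thm_product}
A finite geometric modular lattice is a direct product of two-element chains and lattices of flats of finite nondegenerate projective geometries.
\end{theorem}

We call these factors \emph{irreducible}. They include the lines $M_{q+1}$ for all integers $q\ge2$, and all finite projective planes. Each irreducible lattice has an \emph{order} $q\ge2$ such that every interval of length $l$ has exactly ${l\brack k}$ elements at height $k$ above its bottom. For the two-element chain we take $q=2$. We have $G_0=1$ and $G_1=2$, and $G_{l+1}=2G_l+(q^l-1)G_{l-1}$ for $l\ge1$ \cite{GR}. Hence
\begin{equation}\label{eq_galois}
G_{l+1}\ge 2G_l,\quad\text{with strict inequality for } l\ge1.
\end{equation}

\begin{theorem}[{\cite[Ch.~III]{Birkhoff}}]\label{thm_downsets}
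A finite distributive lattice is isomorphic to the lattice of down-sets of a finite poset.
\end{theorem}

In this representation, $h(x)=|x|$ and $d_h(x,y)=|x\triangle y|$.

\begin{definition}
The \emph{span} of three down-sets is $\sigma(x,y,z)=|x\cup y\cup z|-|x\cap y\cap z|$.
\end{definition}

The following relations are verified by considering each point of the poset separately:
\begin{align}
2\sigma(x,y,z)&=d_h(x,y)+d_h(y,z)+d_h(x,z),\label{eq_span0}\\
\sigma(x,y,z)&\le d_h(x,v)+d_h(y,v)+d_h(z,v)&&\text{for all } v,\label{eq_span1}\\
\sigma(x,y,z)&\le d_h(x,y)+d_h(z,v)&&\text{for } v\in[x\cap y,x\cup y].\label{eq_span2}
\end{align}

\section{Lattice Schemes}
\label{sec_sch}

In this section, we recall puncturing and then construct the schemes that will meet our bounds.

\begin{definition}
A \emph{scheme} in a modular lattice $L$ is a subset $C$ with at least two elements. Its \emph{minimum distance} $d$ is the least distance between two distinct elements of $C$. Throughout, $t=\lfloor (d-1)/2\rfloor$.
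\end{definition}

Note that $d\le n$. If $w$ has coheight $t$, then
\begin{equation}\label{eq_drop}
d_h(a,a\wedge w)=h(a)-h(a\wedge w)=h(a\vee w)-h(w)\le t.
\end{equation}
So distinct $a,b\in C$ satisfy $d_h(a\wedge w,b\wedge w)\ge d-2t\ge1$, which proves (\ref{eq_lsb}). If $L$ is distributive and $w$ has coheight $d-1$, then puncturing deletes $d-1$ points of the poset, and (\ref{eq_lsb}) holds again. Neither argument needs $L$ to be geometric.

\begin{remark}
The modular case of the LSB is printed in \cite{PR} with $\lfloor(d-2)/2\rfloor$ punctures. The argument there permits $t$ punctures, and we measure all improvements against this stronger form.
\end{remark}

We begin with geometric lattices.

\begin{example}\label{ex_lines}
Let $t\ge0$, and let $K$ be a geometric modular lattice with $m\ge2$ elements. Label the atoms of $M_m$ as $a_x$, $x\in K$, and put
\[
L=M_m^t\times K,\qquad C=\{(a_x,\dots,a_x,x):x\in K\}.
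\]
The words indexed by $x\ne y$ are at distance $2t+d_h(x,y)$, so $d=2t+1$. For an atom $a$, the element $w=(a,\dots,a,I)$ has coheight $t$, and
\[
|C|=m,\qquad N(w)=2^tm.
\]
Every $m\ge4$ occurs, since we may take $K=M_{m-2}$.

For even distance, take $L=M_m^{t+1}$ and let $C$ consist of the $m$ constant sequences of atoms. Then $d=2t+2$, and $w=(a,\dots,a,I)$ gives $N(w)=2^t(m+2)$.
\end{example}

The lines in Example \ref{ex_lines} are as large as the scheme. For odd $d$, the syndromes of a binary Goppa code \cite{Goppa} achieve the same ratio with lines whose size is linear in the height.

\begin{example}\label{ex_goppa}
Let $k,t\ge1$, and let $Q$ be the least power of two with $Q\ge k+t$. Choose distinct elements $\alpha_1,\dots,\alpha_k,\xi_1,\dots,\xi_t$ of $\mathbb F_Q$, and label the atoms of $M_Q$ by $\mathbb F_Q$. In $L=M_Q^t\times \mathit{Pow}(\{1,\dots,k\})$, let $C$ consist of the words
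\[
(f_1(x),\dots,f_t(x),x),\qquad f_i(x)=\sum_{j\in x}\frac1{\xi_i-\alpha_j},\qquad x\subseteq\{1,\dots,k\}.
\]
For $x\ne y$, put $l=|x\triangle y|$ and $F(Z)=\prod_{j\in x\triangle y}(Z-\alpha_j)$. Then $f_i(x)-f_i(y)=F'(\xi_i)/F(\xi_i)$. The polynomial $F'$ is nonzero because $F$ has simple roots, and it is a square because the characteristic is two. So it has at most $(l-1)/2$ distinct roots. The two words are therefore at distance at least $l+2t-(l-1)=2t+1$, with equality when $l=1$.

Thus $d=2t+1$, $n=k+2t$ and $Q<2n$. With $w=(a,\dots,a,I)$ we have $|C|=2^k=N(w)/2^t$.
\end{example}

The next two examples show that non-geometric lattices come much closer to the LSB.

\begin{example}\label{ex_group}
Let $t\ge0$, $m\ge2$ and $s=m+t-1$. Let $L$ be the subgroup lattice of $\mathbb Z_{2^s}\times\mathbb Z_{2^t}$, in which a subgroup of order $2^j$ has height $j$. Let $C$ consist of the cyclic subgroups
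\[
a_j=\langle(2^{s-j},1)\rangle,\qquad t\le j\le s.
\]
Then $h(a_j)=j$. For $i<j$, the equation $\lambda(2^{s-i},1)=\mu(2^{s-j},1)$ says that
\[
\mu\equiv2^{j-i}\lambda\pmod{2^j},\qquad \mu\equiv\lambda\pmod{2^t}.
\]
Since $2^{j-i}-1$ is odd, a solution $\mu$ exists exactly when $2^t$ divides $\lambda$. Hence $h(a_i\wedge a_j)=i-t$ and $d_h(a_i,a_j)=2t+j-i$, so $d=2t+1$. The subgroup $w=\mathbb Z_{2^s}\times\{0\}$ has coheight $t$, and
\[
|C|=m,\qquad N(w)=s+1=m+t.
\]
\end{example}

\begin{example}\label{ex_monotone}
Let $t\ge0$ and $m\ge2$, and fix an atom $\omega$ of $M_{m+1}$. Put
\[
L=\{(x_0,\dots,x_t)\in M_{m+1}^{t+1}: x_0\le\dots\le x_t,\ x_t\ne\omega\}.
\]
Meets and joins preserve both conditions, so $L$ is a sublattice of $M_{m+1}^{t+1}$ and is modular. Raising the coordinates from $O$ to $I$ one at a time, from the last to the first, gives a chain of length $2t+2$ in $L$. Hence all maximal chains of $L$ have this length, and $L$ inherits its height function from the product.

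Let $C$ consist of the sequences $(a,\dots,a)$, where $a\ne\omega$ is an atom. Then $d=2t+2$. The element $w=(\omega,\dots,\omega,I)$ has coheight $t$. Consider $x\in L$ with $x\le w$. If $x_t\ne I$, then the earlier coordinates lie below $\omega\wedge x_t=O$, which leaves $m+1$ possibilities. If $x_t=I$, then the earlier coordinates form a nondecreasing sequence in $\{O,\omega\}$, which leaves $t+1$ possibilities. Therefore
\[
|C|=m,\qquad N(w)=m+t+2.
\]
\end{example}

Our last example is distributive. Its pattern of complementary pairs is borrowed from radio labellings of the hypercube \cite{KT}.

\begin{example}\label{ex_chain}
Let $d,k\ge1$ and $r=\lceil d/2\rceil+1$. Take sets $Z\subseteq Y$ with $|Y|=d-1$ and $|Z|=r-2$. Put $Z_j=\emptyset$ for even $j$ and $Z_j=Z$ for odd $j$. Let $L$ be the product of the chain $\{0,\dots,(k-1)r+1\}$ with $\mathit{Pow}(Y)$, and let $C$ consist of the $k$ pairs
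\[
(jr,Z_j),\quad(jr+1,Y\setminus Z_j),\qquad 0\le j<k.
\]
The distance within a pair is $d$. The four distances between consecutive pairs are $2r-2$, $2r-2$, $d$ and $d+2$. All other distances are at least $2r-1$. As $2r-2\ge d$, the minimum distance is $d$. The element $w=((k-1)r+1,\emptyset)$ has coheight $d-1$, and
\[
|C|=2k,\qquad N(w)=(k-1)r+2.
\]
This $L$ is an interval in the lattice of Ferrers diagrams. The difference between its top and bottom diagrams has, as connected components, one row of $(k-1)r+1$ cells and $d-1$ single cells.
\end{example}

\section{Sharp Singleton Bounds}
\label{sec_main}

We now prove that each example in Section \ref{sec_sch} is optimal in its class.

\subsection{Modular lattices}

\begin{theorem}\label{thm_modular}
Let $C$ be a scheme of minimum distance $d$ in a finite modular lattice, and let $w$ have coheight $t$.
\begin{enumerate}
\item If $d$ is odd, then $|C|\le N(w)-t$.
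\item If $d$ is even and $|C|\ge3$, then $|C|\le N(w)-t-2$.
\end{enumerate}
For every $d\ge1$ and $m\ge3$, equality holds for some $L$, $w$ and $C$ with $|C|=m$.
\end{theorem}

\begin{IEEEproof}
The map $\pi(a)=a\wedge w$ is injective on $C$. Fix a maximal chain $w=x_0>x_1>\dots>x_{n-t}=O$ of $[O,w]$, and recall that $n\ge d$. The interval $[x_{d-t-1},I]$ has length $d-1$, so it contains at most one codeword. Hence at most one of $x_0,\dots,x_{d-t-1}$ belongs to $\pi(C)$, and
\begin{equation}\label{eq_missing}
|C|\le N(w)-(d-t-1).
\end{equation}
This proves 1).

Now let $d=2t+2$ and $|C|\ge3$, and suppose that equality holds in (\ref{eq_missing}). Then $x_i\in\pi(C)$ for all $i\ge t+2$. Distinct elements of $\pi(C)$ are at distance at least two, so the chain ends at $x_{t+2}$. Thus $n=2t+2$ and $O\in\pi(C)$. Since $d=n$, any two codewords have meet $O$ and join $I$, and their heights add up to $n$. There are at least three codewords, so all of them have height $t+1$. By (\ref{eq_drop}), $O\notin\pi(C)$. This contradiction proves 2).

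Equality is attained in Examples \ref{ex_group} and \ref{ex_monotone}.
\end{IEEEproof}

\subsection{Geometric modular lattices}

In view of Theorem \ref{thm_product}, we use an upper bound that can be multiplied over direct factors.

\begin{definition}
A \emph{$D$-cover} of $L$ is a finite family of subsets of diameter at most $D$, with nonnegative weights, such that the sets containing any given element have total weight at least one. The least total weight of a $D$-cover is denoted by $\theta_D(L)$.
\end{definition}

A set of diameter less than $d$ contains at most one codeword, and the product of two covers is a cover. Therefore
\begin{equation}\label{eq_theta}
|C|\le\theta_{d-1}(L),\qquad \theta_{D+D'}(L\times L')\le\theta_D(L)\,\theta_{D'}(L').
\end{equation}

The cover in the next proof expresses the known bound obtained by adding the anticode bounds of the layers \cite{EV}, \cite[Th.~2.5]{HKK}. What we need is its comparison with $G_{n-s}$, uniformly in $q$, $n$ and $s$.

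\begin{lemma}[Halving lemma]\label{lem_half}
Let $L$ be an irreducible geometric modular lattice of height $n$ and order $q$, and let $s$ be an integer with $0\le 2s\le n$.
\begin{enumerate}
\item $\theta_{2s}(L)\le2^{-s}G_{n-s}$, with strict inequality unless $s=0$ or $(n,s)=(2,1)$.
\item If $n\ge2s+2$, then $\theta_{2s+1}(L)\le2^{-s}G_{n-s}-2$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We first construct the covers. Let $s\le k\le n/2$. For each $z$ of height $k-s$, give weight $1/{k\brack s}$ to the set $\{x\ge z:h(x)=k\}$. These sets have diameter at most $2s$, and they cover the layer of height $k$ with total weight
\[
T_k={n\brack k-s}\Big/{k\brack s}.
\]
For $n/2<k\le n-s$, the dual construction has total weight $T_k:=T_{n-k}$. Each of the layers $s$ and $n-s$ is covered by one set of weight one. Enlarge these two \emph{end sets} to $\{x:h(x)\le s\}$ and $\{x:h(x)\ge n-s\}$. If $n=2s$, use the single set $L$ instead. The diameters are still at most $2s$, so
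\[
\theta_{2s}(L)\le\Theta:=\sum_{k=s}^{n-s}T_k.
\]

If $n\ge2s+2$, then $T_{n-s-1}=T_{s+1}=[n]/[s+1]\ge2$. Split every set used in the layers $s+1$ and $n-s-1$ into two copies of half the weight. Adjoin the lower end set to the first copies in layer $s+1$, and the upper end set to the second copies in layer $n-s-1$. The resulting sets have diameter at most $2s+1$, even if these two layers coincide. The end sets can now be discarded, so $\theta_{2s+1}(L)\le\Theta-2$.

It remains to show that $2^s\Theta\le G_{n-s}$, with the stated strictness. For $s=0$ the two sides are equal. Let $s\ge1$ and put
\[
m=n-s,\qquad j=\lfloor n/2\rfloor-s,\qquad e=m-2j.
\]
Thus $e=s$ for even $n$ and $e=s+1$ for odd $n$. If $j=0$, then $2^s\Theta=2^e=2^m$. By (\ref{eq_galois}), this is at most $G_m$, with equality only for $m=1$, that is, for $(n,s)=(2,1)$.

Assume that $j\ge1$, and put
\[
B={m\brack j},\qquad H=\sum_{i=0}^{j-1}{m\brack i},\qquad \gamma=\frac q{q^2+q+1}.
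\]
For $0\le i\le j$, expanding the Gaussian coefficients gives
\[
\frac{T_{s+i}}{{m\brack i}}
=\prod_{l=1}^s\frac{[m+l]\,[l]}{[m-i+l]\,[i+l]}
=\prod_{l=1}^s\left(1-q^l\frac{[i]\,[m-i]}{[i+l]\,[m-i+l]}\right).
\]
Every factor lies in $(0,1]$. The ratio $[u]/[u+1]$ increases with $u$, and we have $j\ge1$ and $m-j\ge2$. So the factor with $i=j$ and $l=1$ is at most $1-q[1]/[3]=1-\gamma$. Consequently,
\begin{equation}\label{eq_upper}
2^s\Theta\le2^e(1-\gamma)B+2^{s+1}H.
\end{equation}

For $2i+1\le m$ we have
\begin{equation}\label{eq_ratio}
{m\brack i+1}\Big/{m\brack i}=\frac{[m-i]}{[i+1]}\ge q^{m-2i-1}.
\end{equation}
It follows that ${m\brack j+i}\ge q^{i(e-i)}B$ for $0\le i\le e/2$, and by symmetry for $0\le i\le e$. Also $q^{i(e-i)}\ge\binom ei$, because $\binom ei$ counts the Ferrers diagrams inside a rectangle with $i(e-i)$ cells. Hence
\begin{equation}\label{eq_lower}
G_m\ge2^eB+2H.
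\end{equation}
The ratio in (\ref{eq_ratio}) is at least $q^{e+1}$ for $i=j-1$, and at least $q^4$ for smaller $i$. So $H\le Bq^{-e-1}/(1-q^{-4})$. Moreover, $2^{s+1}-2\le2^{e+1}-2\le2^eq^{e-1}$. Subtracting (\ref{eq_upper}) from (\ref{eq_lower}), we obtain
\[
G_m-2^s\Theta\ge2^e\gamma B-(2^{s+1}-2)H
\ge2^eB\left(\frac q{q^2+q+1}-\frac{q^2}{q^4-1}\right).
\]
This is positive, since $q^4-1\ge q^3+q^2+q+1$.
\end{IEEEproof}

The element $w$ may puncture more than half of the dimensions of some factor, and then Lemma \ref{lem_half} does not apply to that factor directly. The next proof passes the unused distance to the other factors.

\begin{theorem}\label{thm_geometric}
Let $C$ be a scheme of minimum distance $d$ in a finite geometric modular lattice $L$, and let $w$ have coheight $t$.
\begin{enumerate}
\item If $d$ is odd, then $|C|\le N(w)/2^t$.
\item If $d$ is even, then $|C|\le N(w)/2^t-2$.
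\item Let $d$ be odd and $|C|\ge3$. Equality holds in 1) if and only if there is a decomposition
\[
L\cong M_{m_1}\times\dots\times M_{m_t}\times K,\qquad m_i\ge3,
\]
in which $w=(a_1,\dots,a_t,I)$ for atoms $a_i$, and $C$ projects bijectively onto $K$.
\end{enumerate}
For every $d\ge1$ and $m\ge4$, the bound is attained for some $L$, $w$ and $C$ with $|C|=m$.
\end{theorem}

\begin{IEEEproof}
Write $L=\prod_iL_i$, where $L_i$ is irreducible of height $n_i$. Let $t_i$ be the coheight of the component $w_i$ of $w$, so that $\sum_i t_i=t$. Put $k_i=\lfloor n_i/2\rfloor$ and $k=\sum_i k_i$. Evaluating $G$ at the order of $L_i$, we have $N(w_i)=G_{n_i-t_i}\ge2^{n_i-t_i}$. In particular, $N(w)\ge2^{n-t}$. Two elements of $L_i$ are at distance at most $2k_i$, unless $n_i$ is odd and their heights have different parities. In the latter case their distance is at most $2k_i+1$.

\emph{Case 1: $2k\le d-2$.} For each codeword, record the parities of the heights of its components in the factors of odd height. This gives a binary code with $|C|$ words, length $n-2k$, and minimum distance at least $d'=d-2k\ge2$. The classical Singleton bound gives $|C|\le2^{n-d+1}$. For odd $d$, this is $2^{n-2t}\le N(w)/2^t$. For even $d$, we get $N(w)/2^t\ge2|C|\ge|C|+2$.

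Suppose that $d$ is odd, $|C|\ge3$ and equality holds. Then $d'\ge3$ and $|C|=2^{(n-2k)-d'+1}\ge4$. By the pigeonhole principle, four of the binary words agree outside their last $d'+1$ positions. The pairwise distances of three of them add up to at most $2(d'+1)<3d'$, which is impossible.

\emph{Case 2: $2k\ge d-1$.} Now $k\ge t$, so there are integers $s_i$ with
\[
\min(t_i,k_i)\le s_i\le k_i,\qquad\sum_i s_i=t.
\]
Put $\beta_i=2^{t_i-2s_i}G_{n_i-t_i}$. Then $\prod_i\beta_i=N(w)/2^t$. We claim that $\theta_{2s_i}(L_i)\le\beta_i$.

If $s_i\ge t_i$, then Lemma \ref{lem_half} and (\ref{eq_galois}) give
\begin{equation}\label{eq_factor}
\theta_{2s_i}(L_i)\le2^{-s_i}G_{n_i-s_i}\le\beta_i.
\end{equation}
If $s_i<t_i$, then $s_i=k_i$. Cover $L_i$ by itself when $n_i$ is even, and by its two parity classes when $n_i$ is odd. This gives $\theta_{2s_i}(L_i)\le2^{n_i-2s_i}\le\beta_i$. The claim is proved, and 1) follows from (\ref{eq_theta}).

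If $d$ is even, then $k\ge t+1$, so $s_j<k_j$ for some $j$. For this index, $s_j\ge t_j$ and $n_j\ge2s_j+2$. The second part of Lemma \ref{lem_half} gives $\theta_{2s_j+1}(L_j)\le\beta_j-2$. Since every $\beta_i$ is at least one,
\[
|C|\le(\beta_j-2)\prod_{i\ne j}\beta_i\le N(w)/2^t-2.
\]
This proves 2).

Suppose that $d$ is odd and equality holds. Then $\theta_{2s_i}(L_i)=\beta_i$ for every $i$. If $s_i>t_i$ for some $i$, then the first equality in (\ref{eq_factor}) forces $(n_i,s_i)=(2,1)$, and so $t_i=0$. But then $\beta_i=G_2/4>1=\theta_2(L_i)$. Hence $s_i\le t_i$ for all $i$. The two sums agree, so $s_i=t_i$ for all $i$. By Lemma \ref{lem_half}, every factor with $t_i>0$ has $(n_i,t_i)=(2,1)$. This gives the decomposition in 3), with $N(w)=2^t|K|$. The product of the $t$ lines has diameter $2t<d$, so $C$ projects injectively into $K$. Equality makes this projection bijective. The converse in 3) is immediate from $N(w)=2^t|K|$.

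The final assertion follows from Example \ref{ex_lines}.
\end{IEEEproof}

\begin{remark}
Let $d$ be odd. For a power set lattice, Theorem \ref{thm_geometric} reads $|C|\le2^{n-d+1}$, which is the classical Singleton bound. For a power of the subspace lattice of $\mathbb F_q^2$, with $t$ factors punctured once each, it agrees with the bound of \cite[Sec.~VI-B]{NU}. The theorem shows that the factor $2^t$ gained in these two cases is available for every geometric modular lattice and every $w$.
\end{remark}

\subsection{Distributive lattices}

After $d-1$ punctures, two codewords may be adjacent. However, any three of them still have a large span. This is the three-point argument used for radio labellings \cite{KT}, where the labels lie in a chain. The next lemma shows that the count for a chain remains valid in every distributive lattice.

\begin{lemma}[Packing lemma]\label{lem_pack}
Let $r\ge3$ be an integer, let $K$ be a finite distributive lattice, and let $X\subseteq K$. If $\sigma(x,y,z)\ge r$ for all distinct $x,y,z\in X$, then
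\[
\frac r2\,|X|\le|K|+r-2.
\]
\end{lemma}

\begin{IEEEproof}
Attach a chain of $r$ new elements above $K$ and another below $K$. The resulting lattice $\hat K$ is distributive, and we represent it by down-sets. Place one unit of mass on each element of $\hat K$. We will assign a total of at least $r|X|/2$ to $X$, drawing at most $(r-2)/2$ from each new chain. This proves the lemma.

\emph{Case 1: $r=3$.} Each member of $X$ keeps its own unit. Each $v\in\hat K\setminus X$ divides half a unit equally among the members of $X$ that it covers, if there are any. It does the same for the members of $X$ that cover it. Each new chain gives away at most $1/2$.

Let $x\in X$ have $\mu$ upper covers and $\nu$ lower covers outside $X$. It has at least two neighbours in $\hat K$, and by (\ref{eq_span1}) at most one of them is in $X$. Thus $\mu+\nu\ge1$. If $v$ covers both $x$ and another $z\in X$, then $x\cap z$ is a lower cover of $x$. It lies outside $X$, because $\sigma(x,z,x\cap z)=2$. For fixed $v$, different $z$ give different lower covers. So $v$ covers at most $\nu+1$ members of $X$. Together with the dual statement, this shows that $x$ gets at least
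\[
1+\frac12\left(\frac\mu{\nu+1}+\frac\nu{\mu+1}\right)\ge\frac32.
\]
Indeed, one fraction is at least $1$ when $\mu\ne\nu$, and both are at least $1/2$ when $\mu=\nu$.

\emph{Case 2: $r\ge4$.} Call distinct $x,y\in X$ \emph{partners} if $d_h(x,y)<r/2$. By (\ref{eq_span1}), no point has two partners. Hence $X$ splits into \emph{clusters}, each of which is a pair of partners or a single point without a partner. The cells
\[
V(S)=\{v\in\hat K:d_h(v,S)<d_h(v,X\setminus S)\}
\]
of different clusters $S$ are disjoint. Here the distance to the empty set is infinite.

For a single point $S=\{x\}$, put $\ell=u=x$, $b=0$ and $g=\lceil r/2\rceil$. For a pair $S=\{x,y\}$, name the points so that
\[
a:=|y\setminus x|\ \ge\ b:=|x\setminus y|,
\]
and put $\ell=x\cap y$, $u=x\cup y$ and $g=r-a-2b$. For pairs, $a\ge1$ and $a+b<r/2$, so $1\le g\le r-1$. For single points, $g\le r-2$. In both cases,
\begin{equation}\label{eq_far}
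d_h(v,z)\ge g+b\qquad\text{for } v\in[\ell,u],\ z\in X\setminus S.
\end{equation}
This follows from (\ref{eq_span2}) for pairs, and from the definition for single points. Since $a+b<r-a-b=g+b$ for pairs, we always have $[\ell,u]\subseteq V(S)$.

Choose saturated chains $u=u_0<u_1<\cdots$ and $\ell=\ell_0>\ell_1>\cdots$ in $\hat K$, each of length $\lfloor g/2\rfloor$. The elements $u_j$ and $\ell_j$ are at distance $j+b$ from $S$. By (\ref{eq_far}), they are at distance at least $g+b-j$ from $X\setminus S$. Therefore
\[
T(S):=[\ell,u]\cup\{u_j,\ell_j:1\le j<g/2\}\subseteq V(S).
\]
When $g$ is even, we call $u_{g/2}$ and $\ell_{g/2}$ the \emph{upper} and \emph{lower ends} of $S$. The same estimates show that, for each end $v$,
\begin{equation}\label{eq_end}
d_h(v,X)=d_h(v,S)=g/2+b.
\end{equation}

For a pair, take a saturated chain from $\ell$ to $x$ and another from $\ell$ to $y$. The unions of their members give $(a+1)(b+1)\ge a+2b+1$ distinct elements of $[\ell,u]$. So, for odd $g$, the set $T(S)$ has at least $r$ elements when $S$ is a pair, and $g\ge r/2$ elements when $S$ is a single point. For even $g$, these counts are smaller by one.

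Assign all the mass of $T(S)$ to $S$. When $g$ is even, supply one further unit as follows.
\begin{itemize}
\item If $S$ is a pair and $(V(S)\cap K)\setminus T(S)$ is nonempty, assign the mass of one element of this set to $S$.
\item Otherwise, assign half a unit from each end of $S$. We then say that $S$ \emph{uses} its ends.
\end{itemize}
Every cluster receives at least $r|S|/2$. Whole units are taken only from a cluster's own cell. An end of $S$ lies outside $T(S)$, and by (\ref{eq_end}) it lies outside all other cells. To show that no element gives away more than one unit, it suffices to prove that at most two clusters use it as an end.

\emph{Claim: if a pair $S$ uses $v$ as its upper end, then no other cluster uses $v$ as its upper end. The same holds for lower ends.}

By duality, we need only consider upper ends. Suppose that another cluster also uses $v$ as its upper end. By (\ref{eq_end}), it has a point $z\subseteq v$ with $|v\setminus z|=g/2+b$, where $g$ and $b$ belong to $S$. We also have $|v\setminus u|=g/2$, and $d_h(u,z)\ge g+b$ by (\ref{eq_far}). Hence $v\setminus z$ and $v\setminus u$ are disjoint. It follows that $d_h(u,z)=g+b$ and that $u\setminus z=v\setminus z$ is nonempty.

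Let $p$ be a maximal point of $u\setminus z$. Since $z$ is a down-set, $p$ is maximal in $u$. The down-set $u\setminus\{p\}$ is at distance $g+b-1$ from $z$, so by (\ref{eq_far}) it is not in $[\ell,u]$. Thus $p\in\ell$, and $y'=y\setminus\{p\}$ is a lower cover of $y$. It lies in $K$, because $y\not\subseteq x$ and so $y$ is not the least element of $K$. Its distance from $S$ is one. Its distance from $X\setminus S$ is at least $r-a-b-1\ge2$, because $r-a-b>r/2\ge2$. So $y'\in V(S)\cap K$. On the other hand, $y'$ omits $p\in\ell$ and contains the nonempty set $y\setminus x$. It is therefore incomparable with $\ell$, and $y'\notin T(S)$. But then $S$ would not use its ends. This proves the claim.

Now suppose that three clusters use $v$. Two of them use it from the same side, and by the claim both are single points. Thus $g=\lceil r/2\rceil$ is even. By (\ref{eq_end}), each of the three clusters has a point at distance $g/2$ from $v$, and (\ref{eq_span1}) gives $r\le3g/2$. For $g=2$ this contradicts $r\ge4$, and for $g\ge4$ it contradicts $r\ge2g-1$. Hence the assignment is valid.

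Finally, number the elements of the upper new chain $1,2,\dots$, starting next to $K$. An element $u_j$ on this chain has number at most $j\le g/2\le(r-1)/2$. If $r$ is even, at most $(r-2)/2$ elements of the chain contribute. If $r$ is odd, the element numbered $(r-1)/2$ can contribute only as the upper end of a cluster with $g=r-1$. Such a cluster is a pair, so by the claim this element contributes at most $1/2$. The total is again at most $(r-2)/2$. The lower chain is treated dually.
\end{IEEEproof}

\begin{theorem}\label{thm_distributive}
Let $C$ be a scheme of minimum distance $d$ in a finite distributive lattice, and let $w$ have coheight $d-1$. Then
\[
|C|\le2+\frac{2(N(w)-2)}{\lceil d/2\rceil+1}.
\]
For every $d\ge1$ and every even $m\ge2$, equality holds for some $L$, $w$ and $C$ with $|C|=m$.
\end{theorem}

\begin{IEEEproof}
For $d\le2$, the inequality is (\ref{eq_lsb}). Let $d\ge3$ and $r=\lceil d/2\rceil+1$, and represent $L$ by down-sets. By (\ref{eq_span0}), any three distinct codewords have span at least $\lceil3d/2\rceil$. Intersecting with $w$ deletes $d-1$ points of the poset. The codewords therefore remain distinct, and any three of them have span at least
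\[
\lceil3d/2\rceil-(d-1)=r.
\]
Lemma \ref{lem_pack}, with $K=[O,w]$, gives $r|C|/2\le N(w)+r-2$, as required. Equality is attained in Example \ref{ex_chain}.
\end{IEEEproof}

We can now answer the question of when the LSB itself is attained.

\begin{corollary}
Let $C$ be a scheme of minimum distance $d$ in a finite modular lattice $L$.
\begin{enumerate}
\item If $w$ has coheight $t$, then $|C|=N(w)$ if and only if $C=L$.
\item If $L$ is distributive and $w$ has coheight $d-1$, then $|C|=N(w)$ implies $d\le2$ or $|C|=2$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
By (\ref{eq_missing}), equality in 1) forces $d=1$. Then $w=I$ and $C=L$, and the converse is clear. For 2), Theorem \ref{thm_distributive} gives $|C|-2\le\frac23(N(w)-2)$ whenever $d\ge3$.
\end{IEEEproof}

Both alternatives in 2) occur in Example \ref{ex_chain}.

\section{Conclusion}

We found sharp replacements for the lattice Singleton bound in three classes of finite lattices. Over all modular lattices, only an additive constant can be gained for each $d$. Over geometric modular lattices, the gain is the factor $2^{\lfloor(d-1)/2\rfloor}$. Over distributive lattices, the gain for large schemes tends to the factor $(\lceil d/2\rceil+1)/2$.

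These results refine the view in \cite{PR} that the failure of distributivity weakens the Singleton bound. For geometric lattices and odd $d$, one sharp inequality covers both the distributive and the non-distributive case. For non-geometric lattices and fixed $d\ge3$, the ratio of $|C|$ to the applicable LSB can tend to one for large schemes, but only in non-distributive lattices.

We have not determined, for general $d$, the least value of $N(w)$ for a distributive scheme of odd size. The geometric examples also use lines whose size grows with the scheme. The best constant for geometric modular lattices with lines of bounded size is not determined here.

\begin{thebibliography}{99}

\bibitem{KK} R.~K\"otter and F.~R. Kschischang, ``Coding for errors and erasures in random network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, pp.~3579--3591, 2008.

\bibitem{Braun} M.~Braun, ``On lattices, binary codes, and network codes,'' \emph{Adv. Math. Commun.}, vol.~5, pp.~225--232, 2011.

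\bibitem{KS} A.~Kendziorra and S.~E. Schmidt, ``Network coding with modular lattices,'' arXiv:1009.0682, 2010.

\bibitem{PR} S.~B. Pai and B.~S. Rajan, ``A Singleton bound for lattice schemes,'' arXiv:1301.6456, 2013.

\bibitem{EV} T.~Etzion and A.~Vardy, ``Error-correcting codes in projective space,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, pp.~1165--1173, 2011.

\bibitem{HKK} T.~Honold, M.~Kiermaier, and S.~Kurz, ``Constructions and bounds for mixed-dimension subspace codes,'' arXiv:1512.06660, 2015.

\bibitem{Kurz} S.~Kurz, ``Constructions and bounds for subspace codes,'' arXiv:2112.11766, 2021.

\bibitem{NU} R.~W. N\'obrega and B.~F. Uch\^oa-Filho, ``Multishot codes for network coding: Bounds and a multilevel construction,'' arXiv:0901.1655, 2009.

\bibitem{Birkhoff} G.~Birkhoff, \emph{Lattice Theory}, 3rd~ed. American Mathematical Society, 1967.

\bibitem{GR} J.~Goldman and G.-C. Rota, ``The number of subspaces of a vector space,'' in \emph{Recent Progress in Combinatorics}. Academic Press, 1969, pp.~75--83.

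\bibitem{Goppa} V.~D. Goppa, ``A new class of linear correcting codes,'' \emph{Probl. Peredachi Inf.}, vol.~6, no.~3, pp.~24--30, 1970.

\bibitem{KT} R.~Khennoufa and O.~Togni, ``The radio antipodal and radio numbers of the hypercube,'' \emph{Ars Combin.}, vol.~102, pp.~447--461, 2011.

\end{thebibliography}

\end{document}
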